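# Similarity Search at the Data-Dependent Exponent via Fixed Hashing and Local Admission

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing is a convenient way to index high-dimensional data on disk. The hash functions are drawn before any data arrive, and each operation touches one bucket per table. For $(1+\epsilon)$-approximate near neighbor search in $l_1$, with $n$ points and $B$ points per block, the classical scheme reads about $(n/B)^{1/(1+\epsilon)}$ blocks. Data-dependent hashing lowers the exponent to $1/(1+2\epsilon)$, but it does so by fitting the partitions to the data set.

In this paper we show that the partitions need not be fitted. We give an insertion-only index in which the buckets touched by an insertion or a query do not depend on the other points. Each bucket accepts or rejects an arriving point, permanently, by looking only at its own contents. For fixed $\epsilon,\delta>0$ and a known bound $n$, buckets occupy polylogarithmically many blocks and every operation accesses $O((n/B)^{1/(1+2\epsilon)+\delta})$ blocks. Any query succeeds with probability $0.9$, provided that it and the insertions are chosen independently of the random choices. For approximation $c$ in $l_2$ the exponent is $1/(2c^2-1)+\delta$. Up to $\delta$, these exponents are optimal for tables of bounded buckets with data-independent query addresses. We also show that the usual overflow rules, such as keeping the first arrivals or a random sample, require exponent at least $\min\{1/2,1/\epsilon\}$ in $l_1$.

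## 1 Introduction

In similarity search, objects are represented by points of a high-dimensional space, and we must retrieve a stored point close to a query point. We consider the approximate problem: if some point lies within distance $r$ of the query, any point within distance $cr$ is acceptable, where $c=1+\epsilon$. Large collections reside on disk and grow over time, so the cost of building the index matters along with the cost of searching it.

Gionis, Indyk and Motwani [10], building on [12], gave a very simple index for this setting. It consists of $l$ hash tables whose functions are chosen at random in advance. A new point is sent to one bucket of each table, and a query inspects one bucket of each table. Buckets never communicate, and nothing is trained or rebuilt. For $l_1$ they proved that about $(n/B)^{1/(1+\epsilon)}$ tables suffice when overflowing buckets are chained. Their implementation instead discards points that arrive at a full bucket, which fixes the number of disk accesses beforehand. They closed by asking for constructions that exploit the structure of the data, and for combinations of trees with hashing.

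Later work suggested that exploiting the data means abandoning this design. Under the usual analysis by collision probabilities, the exponent $1/(1+\epsilon)$ is optimal for data-independent hash functions [17]. Andoni and Razenshteyn [6] reached $1/(1+2\epsilon)$ by recursively clustering the data set and hashing each cluster about its own center. In their structure, the location of a point and the path of a query both depend on the other points.

We show that the original design can reach the better exponent. Our index has three properties.

* **Addresses are independent of the data.** The buckets touched by an insertion depend only on the new point and on random choices. The same holds for a query.
* **Decisions are local.** A bucket decides whether to admit a point by comparing it with the points that it already holds. It knows nothing about other buckets or about rejected points.
* **Decisions are final.** Points arrive in arbitrary order and are seen once. An admitted point is never moved or evicted.

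The rule for admitting points turns out to determine the exponent. The table gives the exponents for $l_1$, ignoring arbitrarily small additive constants.

| What a bucket keeps | Exponent |
|---|---|
| The first arrivals, or a random sample | at least $\min\{1/2,1/\epsilon\}$ (Theorem 4) |
| Everything, in an overflow chain | $1/(1+\epsilon)$ [10] |
| Points admitted by our local rule | $1/(1+2\epsilon)$ (Theorem 2) |
| A bounded set chosen with knowledge of all the data | at least $1/(1+2\epsilon)$ (Theorem 3) |

The main result is Theorem 2. To our knowledge, no earlier index with data-independent insertion and query addresses improved on the exponent $1/c$ for $l_1$, or on $1/c^2$ for $l_2$ [2].

The proof rests on two ideas. First, one fixed family of spherical hash functions behaves, on an event of just the right probability, as if it had been centered at any point we like. Hash functions therefore never have to be recentered. Second, a bucket can discover the relevant centers for itself. We randomize the end of the address of some inserted points, so that each bucket receives a sample of the points sharing each prefix of its address. It organizes this sample in a small tree of balls, and the tree governs admission.

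The results are asymptotic, with large constants depending on $c$ and $\delta$. Deletions are not supported. We do not improve the exponent of [6] for unrestricted data structures.

Section 2 defines the problem and the model. Section 3 describes and analyzes the index, and Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 lists open questions.

## 2 Preliminaries

We write $l_s^d$ for $\mathbb R^d$ with the norm $\|\cdot\|_s$, where $1\le s\le 2$. A norm without a subscript is Euclidean. A disk block holds $B$ points, each with a one-word tag. We put $N=n/B$ and assume $N\ge2$. Running times count operations on real numbers, including elementary functions.

**Definition 1 ($(r,c)$-Neighbor problem)** *A sequence of at most $n$ points is inserted, and a query $q$ is asked. Both are fixed independently of the random choices of the index. If some inserted point is within distance $r$ of $q$, then with probability at least $0.9$ the index must return an inserted point within distance $cr$ of $q$.*

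A point at distance more than $cr$ from $q$ is called *far*.

**Definition 2 (Local index)** *A local index consists of $l$ tables of buckets of fixed capacity, initially empty. Each table has a random seed, drawn before the first insertion.*

* *To insert $x$, each table computes at most one address, together with a tag, from $x$, its seed and fresh random bits. The addressed bucket either appends the tagged point or remains unchanged. This decision depends only on the tagged point, the seed and the contents of that bucket.*
* *To answer $q$, each table computes one address from $q$ and its seed. The point closest to $q$ in these $l$ buckets is returned.*

Let $\mu$ be the standard Gaussian measure, let $\bar\Phi(t)$ be the probability that a standard normal variable is at least $t$, and let $t_+=\max\{t,0\}$. We use the bounds

$$\bar\Phi(t)\le e^{-t_+^2/2},\qquad \mu(K+z)\ge e^{-\|z\|^2/2}\mu(K)\quad\text{if }K=-K. \tag{1}$$

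The second follows from $\mu(K+z)=e^{-\|z\|^2/2}\int_K\cosh\langle z,g\rangle\,d\mu(g)$.

## 3 The Algorithm

The tables are independent and identically constructed, so we describe one of them. It begins by mapping all points to a unit sphere, using random Fourier features [19].

**Fact 1** *Fix $1<C<c^s$. There are a constant $\sigma\in(0,1)$ and a data-independent random map $\phi$ from $l_s^d$ to the unit sphere in dimension $O(\log N)$ with the following property. For any $q$, any $p$ with $\|p-q\|_s\le r$, and any set of at most $2N$ far points, with probability at least $1/2$,*

$$\|\phi(p)-\phi(q)\|^2\le\sigma\quad\text{and}\quad\|\phi(x)-\phi(q)\|^2\ge C\sigma\ \text{ for all }x\text{ in the set}.$$

**Proof:** Choose $\theta\in(0,1/4)$ so small that $1-e^{-\theta c^s}>C(1-e^{-\theta})$. Choose $\sigma<1$ with

$$2(1-e^{-\theta})<\sigma<2(1-e^{-\theta c^s})/C.$$

Let $\omega_1,\dots,\omega_D$ have independent symmetric $s$-stable coordinates, scaled so that $\mathbb E\cos\langle\omega_i,x\rangle=\exp(-\theta\|x\|_s^s/r^s)$. Put

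$$\phi(x)=D^{-1/2}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le D}.$$

Then $\|\phi(x)-\phi(q)\|^2$ is an average of $D$ independent variables in $[0,4]$ with mean $2-2\exp(-\theta\|x-q\|_s^s/r^s)$. By Hoeffding's inequality and a union bound, $D=O(\log N)$ suffices. □

Buckets store the original points, and a query compares original distances. Everywhere else we identify $x$ with the unit vector $\phi(x)$.

### 3.1 Hashing with Local Admission

The construction uses three constants, to be chosen in Section 3.2: integers $M$ and $W$, and a real $\beta\in(0,1)$. Put $H=\lfloor\beta^{-2}\rfloor$ and $k=\lceil\log_MN\rceil$.

**Hash functions.** We use spherical cap hashing [3, 13] with a random threshold. Let $T=\lceil\ln M\rceil$ and $F=\lceil1/\bar\Phi(T)\rceil$. A function $h$ of the family $\mathcal H_M$ is specified by independently drawing

* a uniform integer threshold $t\in[-T,T]$;
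* standard Gaussian vectors $g_1,\dots,g_F$;
* a uniformly random map $\pi:\{0,\dots,F\}\to\{1,\dots,M\}$.

Say that $g$ *captures* $x$ if $\langle g,x\rangle\ge t$. Then $h(x)=\pi(i)$, where $g_i$ is the first vector that captures $x$, and $i=0$ if there is none.

**Addresses.** The seed of the table consists of $\phi$ and independent $h_1,\dots,h_k\in\mathcal H_M$. The table has one bucket for each word in $\{1,\dots,M\}^k$. A query $q$ reads the bucket $(h_1(q),\dots,h_k(q))$.

An inserted point $x$ chooses the *level* $j\in\{0,\dots,k\}$ with probability $8^{-j}/4$. With the remaining probability it skips this table. Its address is $(h_1(x),\dots,h_j(x))$ followed by $k-j$ uniformly random symbols. Each bucket is divided into $B$ *compartments*, and $x$ also chooses one of these uniformly. The level and the compartment form its tag.

**Admission.** The points of a compartment are arranged in a tree. Each node has a level, a ball $\{x:\|x-o\|^2\le R\}$, and a list of at most $2W$ stored points. The root has level $0$, center $o=0$ and $R=1$.

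Consider a node of level $j$, with parameters $o,R$ and stored points $y_1,y_2,\dots$ in order of arrival. It has children of two kinds.

* If $R\ge\beta^2$, it has *side children*, each of level $j$ and squared radius $R-\beta^2$. In order, their centers are
$$o,\quad o+\beta(y_1-o),\quad o-\beta(y_1-o),\quad o+\beta(y_2-o),\quad o-\beta(y_2-o),\quad\dots$$
* If $j<k$, it has one *forward child*, with level $j+1$ and the same ball.

Thus storing a point adds two side children at the end of the order. New nodes have empty lists.

To *route* a unit vector $x$, start at the root. As long as the ball of some side child contains $x$, move to the first such child. When there is none, $x$ *rests* at the current node. Then move to the forward child and repeat. In this way $x$ rests at exactly one node of each level. An arriving point of level $j$ is stored at its resting node of level $j$ if that node's list is not full, and is rejected otherwise.

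The tree can be recovered by replaying the admitted points in order, so only those points and their tags are written to disk. Figures 1 and 2 summarize the operations.

```
Algorithm Insert
Input  A point x
Foreach table
   Choose level j with probability 8^(-j)/4, or else skip the table
   Go to bucket (h_1(x), ..., h_j(x), k-j random symbols)
   u <- root of a random compartment of that bucket
   Foreach i = 0, ..., j
      While the ball of some side child of u contains x
         u <- the first such child
      If i < j then u <- the forward child of u
   If u stores fewer than 2W points, store x at u
```

Figure 1: Inserting a point.

```
Algorithm Query
Input  A query point q
Foreach table
   Read all compartments of bucket (h_1(q), ..., h_k(q))
Return the point closest to q among those read
```

Figure 2: Answering a query.

Two properties of the tree hold for every input.

**Fact 2** *A compartment never holds more than $O((k+1)^{H+1})$ points.*

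**Proof:** A path from the root has at most $H$ side steps, since each reduces $R$ by $\beta^2$. The path is determined by its final level and by the level and child number of each side step. There are therefore at most $(k+1)\big(1+(k+1)(4W+1)\big)^H$ nodes, each with at most $2W$ points. □

**Fact 3** *Let $\gamma=\sqrt{8\beta}$, and consider a node with parameters $o,R$.*

*(a) Every $x$ that rests at the node satisfies $R-\beta^2<\|x-o\|^2\le R$.*

*(b) For every vector $w$ with $\|w\|\le2$, at most $1/\beta$ of the points $y$ stored at the node satisfy $|\langle y-o,w\rangle|>\gamma$.*

**Proof:** Part (a) holds because $x$ lies in the ball of the node and did not move to the concentric side child.

For (b), suppose that $x$ rests at the node while $y$ is stored there. If $|\langle x-o,y-o\rangle|\ge\beta$, then for one choice of sign,

$$\|x-o\mp\beta(y-o)\|^2\le R-2\beta^2+\beta^2\|y-o\|^2\le R-\beta^2,$$

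so $x$ would have moved to a side child. Hence the vectors $y-o$ of the stored points have pairwise inner products at most $\beta$ in absolute value. Their norms are at most $1$.

Suppose that $m\ge1$ of them satisfy the inequality in (b). Summing them with suitable signs and applying Cauchy–Schwarz gives $m\gamma\le2\sqrt{m+m^2\beta}$. Since $\gamma^2=8\beta$, this yields $m\le1/\beta$. □

### 3.2 Analysis of Hashing with Local Admission

The usual analysis bounds the collision probability of every far point. We only need to separate $q$ from the far points that compete with its neighbor $p$ for the same node. Such points lie near a common sphere with $p$, and we will see that most of them are almost orthogonal to both $p$ and $q$ when viewed from its center. This leads to the following notion.

**Definition 3** *Fix $\sigma,\gamma\in(0,1)$ and $C>1$. A unit vector $x$ is* ordinary *for $(o,p,q)$ if $\|x-q\|^2\ge C\sigma$ and*

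$$\big|\,\|x-o\|^2-\|p-o\|^2\big|\le\gamma,\qquad|\langle x-o,p-o\rangle|\le\gamma,\qquad|\langle x-o,q-o\rangle|\le\gamma.$$

*A random map $h$ from the unit sphere to $\{1,\dots,M\}$ is* $p_1$-sensitive about every center *if the following holds. For all unit vectors $p,q$ with $\|p-q\|^2\le\sigma$, and every vector $o$, there is an event $E$ such that*

* *$\Pr[E]\ge p_1$, and $h(p)=h(q)$ on $E$;*
* *$\Pr[h(x)=h(q)\mid E]\le2/M$ for every $x$ that is ordinary for $(o,p,q)$.*

The event $E$ may depend on $o$, but the distribution of $h$ may not. We first show that this property suffices, and then compute $p_1$ for our family.

**Theorem 1** *Let $C,\sigma$ be as in Fact 1, and suppose that $\mathcal H_M$ is $p_1$-sensitive about every center with tolerance $\gamma$. Set $\beta=\gamma^2/8$ and $W=\lceil8(H+1)M/\beta\rceil$. Fix at most $n$ insertions and a query $q$ within distance $r$ of an inserted point $p$. Then, with probability at least*

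$$\frac3{64}\left(\frac{p_1}{32}\right)^k,$$

*the bucket read by $q$ in a given table contains a point within distance $cr$ of $q$.*

**Proof:** We study one compartment of the bucket of $q$, namely the one whose number is chosen by $p$.

*Reduction to far points.* Insertions after $p$ cannot remove anything, so we ignore them. We may also delete every point before $p$ that is not far. Indeed, run the original and the shortened sequence with the same random choices. If the original run admits one of the deleted points to our compartment, it has succeeded. Otherwise the compartment has the same contents in both runs when $p$ arrives, because a rejected point leaves no trace.

Let $X_0$ be the remaining predecessors of $p$ that choose the same compartment number as $p$. Repeated points are treated as distinct. By Markov's inequality, $|X_0|\le2N$ with probability at least $1/2$. Given this, the conclusion of Fact 1 holds for $X_0$ with probability at least $1/2$. Fix compartment numbers and $\phi$ for which both hold.

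*Marks.* Call $x\in X_0$ *marked at level $j$* if it chooses level $j$ and its random suffix equals $(h_{j+1}(q),\dots,h_k(q))$. Whatever the hash functions are, this has probability

$$\theta_j=\tfrac14\,8^{-j}M^{j-k},$$

independently for different points. The marks are therefore independent of the hash functions. Each point is marked at no more than one level, and $\sum_j\theta_j<1/2$. A point is sent to our compartment exactly when it is marked at some level $j$ and agrees with $q$ under $h_1,\dots,h_j$.

For $x\in X_0\cup\{p\}$, let $u_j(x)$ be the node of level $j$ at which $x$ rests when routed in our tree just before its own insertion. This is defined whether or not $x$ is actually sent to the compartment. For $j<k$ put

$$Y_j=\{x\in X_j:\ x\text{ is not marked at level }j\text{ and }u_j(x)=u_j(p)\},$$

$$X_{j+1}=\{x\in Y_j:\ h_{j+1}(x)=h_{j+1}(q)\}.$$

Let $v_0$ be the root, and let $v_j$ be the forward child of $u_{j-1}(p)$ for $j\ge1$. Let $S_j$ be the subtree consisting of $v_j$ and its descendants of level $j$. Every member of $X_j$ is routed through $v_j$. Conversely, a point routed through $v_j$ has the same resting nodes as $p$ at all smaller levels. Hence:

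> (∗) The predecessors of $p$ that try to be stored in $S_j$ are exactly the members of $X_j$ marked at level $j$.

Let $\mathcal F_j$ record $h_1,\dots,h_j$ and all marks at levels below $j$. A stored point affects routing only at its own and larger levels. Thus $\mathcal F_j$ determines the whole history of the tree at levels below $j$, and with it $X_j$ and $v_j$. No member of $X_j$ is marked below level $j$. Given $\mathcal F_j$, its members are therefore marked at level $j$ independently, each with probability

$$\frac{\theta_j}{1-\sum_{i<j}\theta_i}\in[\theta_j,2\theta_j].$$

Set $m_j=W8^jM^{k-j}$, so that $\theta_jm_j=W/4$. Call stage $j$ *good* if the following two properties hold.

**P1** $h_i(p)=h_i(q)$ for all $i\le j$.

**P2** $|X_j|\le m_j$.

Stage $0$ is good, since $m_0\ge2N$. Fix $\mathcal F_j$ for which stage $j$ is good. We show in three steps that, for $j<k$, stage $j+1$ is good with probability at least $p_1/4$.

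*Step 1: no node fills up.* The expected number of members of $X_j$ marked at level $j$ is at most $2\theta_jm_j=W/2$. With probability at least $3/4$ there are fewer than $2W$. By (∗), no node of $S_j$ is then full when $p$ arrives. This step also applies to $j=k$.

*Step 2: few competitors fail to be ordinary.* Reveal the level-$j$ marks of $X_j$ in order of arrival. At each arrival, let the *current node* be the node of $S_j$ at which $p$ would rest if it were routed from $v_j$ at that moment. New side children come last in the order, so the current node can only move down the tree. It takes at most $H+1$ values, all on the path from $v_j$ to $u_j(p)$.

Call $x\in X_j$ *exceptional* if, when it arrives,

* it rests at the current node;
* that node is not full;
* $|\langle x-o,p-o\rangle|>\gamma$ or $|\langle x-o,q-o\rangle|>\gamma$, where $o$ is the center of that node.

Whether $x$ is exceptional is known before its mark is revealed. If it is exceptional and marked, it is stored at the current node.

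The ball of the current node contains $p$, so $\|p-o\|\le1$ and $\|q-o\|\le2$. By Fact 3(b), each node stores at most $2/\beta$ exceptional points. So at most $2(H+1)/\beta$ exceptional points are marked in all. Each exceptional point is marked with conditional probability at least $\theta_j$, and therefore

$$\mathbb E[\text{number of exceptional points}]\le\frac{2(H+1)}{\beta\theta_j}=\frac{8(H+1)}{\beta W}\,m_j\le\frac{m_j}M.$$

With probability at least $3/4$ there are at most $4m_j/M$ of them. With probability at least $1/2$, this event and the event of Step 1 both occur. Fix level-$j$ marks for which they do.

Let $o$ now be the center of $u_j(p)$, and let $x\in Y_j$. When $x$ arrived, the path to $u_j(p)$ already existed, and all balls on this path contain $p$. So $p$ could not have rested above $u_j(p)$ in $S_j$, and the current node was $u_j(p)$. That node was not full. Thus, unless $x$ is exceptional, it satisfies the two inner product conditions of Definition 3. It satisfies the norm condition by Fact 3(a), as $\beta^2\le\gamma$, and the distance condition by our choice of $\phi$. Hence all but at most $4m_j/M$ members of $Y_j$ are ordinary for $(o,p,q)$.

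*Step 3: hashing removes most ordinary competitors.* The function $h_{j+1}$ is independent of everything fixed so far. With probability at least $p_1$, it falls in the event $E$ that Definition 3 provides for $(o,p,q)$. Then P1 holds at stage $j+1$. Given $E$, the expected number of ordinary points in $X_{j+1}$ is at most $2m_j/M$. With conditional probability at least $1/2$ there are at most $4m_j/M$, and then

$$|X_{j+1}|\le 8m_j/M=m_{j+1}.$$

So stage $j+1$ is good with probability at least $p_1/4$.

*Conclusion.* Stage $k$ is good with probability at least $(p_1/4)^k$. Given this, Step 1 shows that $u_k(p)$ is not full with probability at least $3/4$. Independently, $p$ chooses level $k$ with probability $8^{-k}/4$. When all of this happens, P1 sends $p$ to the bucket of $q$, where it is admitted. Including the initial factor $1/4$ gives the stated bound. □

It remains to compute $p_1$. The heart of the matter is a calculation in the plane through $o,p,q$, which gives the same exponent wherever $o$ lies.

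**Lemma 1** *Fix $\sigma\in(0,1)$, $C>1$ and $\rho_1>1/(2C-1)$. There is $\gamma\in(0,1)$ such that, for all sufficiently large $M$, the family $\mathcal H_M$ is $M^{-\rho_1}$-sensitive about every center with tolerance $\gamma$. Both $\gamma$ and the required size of $M$ depend only on $\sigma,C,\rho_1$.*

**Proof:** Choose $C_0\in(1,C)$ and $\eta\in(0,1]$ such that $\rho_0=1/(2C_0-1)$ satisfies $(1+\eta)^2\rho_0<\rho_1$. Put

$$A_0=\frac\sigma4(1-\sqrt{\rho_0})^2,\qquad\gamma=\min\Big\{\frac{(C-C_0)\sigma}3,\ \frac{\eta A_0}{18}\Big\},\qquad L=\sqrt{2\ln M}.$$

Write $\bar x=x-o$ for every vector $x$. An ordinary $x$ satisfies $C\sigma\le\|x-q\|^2\le\|\bar p\|^2+\|\bar q\|^2+3\gamma$. We may therefore assume

$$\|\bar p\|^2+\|\bar q\|^2\ge C_0\sigma. \tag{2}$$

Otherwise there are no ordinary points, and we can use the event constructed for any center that does satisfy (2).

*A point equidistant from $p$ and $q$.* Let $u=(\bar p+\bar q)/2$ and $w=(\bar p-\bar q)/2$. Put

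$$a=\|u\|^2,\qquad b=\|w\|^2,\qquad\zeta=\langle u,w\rangle,\qquad A=\|\bar p\|^2=a+2\zeta+b.$$

We have $b\le\sigma/4$, and (2) gives $a+b\ge C_0\sigma/2$. Hence

$$a\ge\frac{(2C_0-1)\sigma}4,\qquad\frac ba\le\rho_0<1,\qquad|\zeta|<a,\qquad A_0\le(\sqrt a-\sqrt b)^2\le A\le4a.$$

Let $\lambda=a/(a+\zeta)\ge1/2$, and define $v=o+\bar v$ by

$$\bar v=u+\frac{bu-\zeta w}{a+\zeta}=\frac\lambda{2a}\big((a+b)\bar p+A\bar q\big). \tag{3}$$

The vector $bu-\zeta w$ is orthogonal to $w$ and has squared norm $b(ab-\zeta^2)$. The first expression in (3) thus gives

$$\|v-p\|^2=\|v-q\|^2=b+\frac{b(ab-\zeta^2)}{(a+\zeta)^2}=\lambda^2A\,\frac ba\le\lambda^2A\rho_0. \tag{4}$$

Since $p$ and $q$ are unit vectors, it follows that $\langle v,p\rangle=\langle v,q\rangle$. The second expression in (3), with $\langle\bar p,\bar q\rangle=a-b$, gives $\langle\bar v,\bar p\rangle=\lambda A$.

For an ordinary $x$, the second expression also gives $|\langle\bar v,\bar x\rangle|\le3\lambda\gamma$. Moreover $\|x\|=\|p\|$ implies $\langle o,p-x\rangle=(\|\bar x\|^2-A)/2\ge-\gamma/2$. Together these yield

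$$\langle v,p-x\rangle\ge\lambda(A-4\gamma). \tag{5}$$

*The event.* Put

$$z=\frac{(1+\eta)L}{\lambda\sqrt A}\,v,\qquad t_0=\langle z,p\rangle=\langle z,q\rangle,\qquad t=\lfloor t_0\rfloor-1.$$

By (4), $\|v\|\le1+\lambda\sqrt A$. Hence $|t_0|\le\|z\|\le Z$, where $Z=6L/\sqrt{A_0}$. In particular $|t|\le T$ for large $M$.

Let $\Pi$ be the orthogonal projection onto the span of $o,p,q$, which contains $z$. Let

$$G=\{g:\|\Pi g-z\|\le1\}.$$

At threshold $t$, every $g\in G$ captures both $p$ and $q$. Let $E$ be the event that the threshold is $t$, that some $g_i$ captures $p$ or $q$, and that the first such $g_i$ lies in $G$. Then $h(p)=h(q)$ on $E$.

*Its probability.* The set $U$ of vectors that capture $p$ or $q$ satisfies $\bar\Phi(T)\le\mu(U)\le2\bar\Phi(t)$. Some $g_i$ lies in $U$ with probability at least $1-1/e>1/2$, and the first such vector has law $\mu$ conditioned on $U$. The unit ball in dimension at most three has Gaussian measure greater than $1/6$. By (1),

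$$\Pr[E]\ge\frac1{2T+1}\cdot\frac{\mu(G)}{4\bar\Phi(t)}\ge\frac{\exp\big(-(\|z\|^2-t_+^2)/2\big)}{24(2T+1)}.$$

Since $t>t_0-2$, we have $t_+^2\ge(t_0)_+^2-4Z$. The quantity $\|z\|^2-(t_0)_+^2$ is the squared distance from $z$ to the ray of nonnegative multiples of $p$. By (4) it is at most

$$\frac{(1+\eta)^2L^2}{\lambda^2A}\|v-p\|^2\le(1+\eta)^2\rho_0L^2.$$

As $Z=O(\sqrt{\ln M})$, we obtain, for large $M$,

$$\Pr[E]\ge\frac{e^{-2Z}}{24(2T+1)}\,M^{-(1+\eta)^2\rho_0}\ge M^{-\rho_1}.$$

*Ordinary points.* Let $x$ be ordinary. By (5) and the choice of $\gamma$, for large $M$,

$$\langle z,p-x\rangle-L\sqrt{A+\gamma}\ \ge\ L\sqrt A\Big(\eta-\frac{9\gamma}A\Big)\ \ge\ \frac{\eta L\sqrt{A_0}}2\ \ge\ 3.$$

Condition on $E$, and let $g$ be the first vector that captures $q$. It has law $\mu$ conditioned on $G$, so its component orthogonal to $o,p,q$ is still standard Gaussian. The vector $x^\perp=x-\Pi x$ has norm at most $\|\bar x\|\le\sqrt{A+\gamma}$.

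We have $\langle g,x\rangle\le\langle z,x\rangle+1+\langle g,x^\perp\rangle$ and $t>\langle z,p\rangle-2$. So $g$ can capture $x$ only if $\langle g,x^\perp\rangle\ge L\sqrt{A+\gamma}$. This has probability at most $e^{-L^2/2}=1/M$. If $g$ does not capture $x$, then $h(x)=h(q)$ requires $\pi$ to agree on two distinct indices, which has probability $1/M$. Hence $\Pr[h(x)=h(q)\mid E]\le2/M$. □

We can now prove the main result.

**Theorem 2** *Fix $1\le s\le2$, $c>1$ and $\delta>0$, and let $\rho=1/(2c^s-1)$. For all $d$, $r>0$, $n$ and $B$ with $N=n/B\ge2$, the $(r,c)$-Neighbor problem in $l_s^d$ has a local index with the following bounds.*

* *There are $O(N^{\rho+\delta})$ tables, each with $O(N)$ buckets of capacity $O(B\log^{O(1)}N)$. The total space is $O(N^{1+\rho+\delta})$ blocks.*
* *Every insertion and every query accesses $O(N^{\rho+\delta})$ blocks in the worst case.*
* *An insertion performs $O(dN^{\rho+\delta})$ operations, and a query performs $O(dBN^{\rho+\delta})$.*

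*The constants depend only on $s,c,\delta$.*

**Proof:** Let $\rho_1=\rho+\delta/4$, and choose $C\in(1,c^s)$ with $1/(2C-1)<\rho_1$. Take $\sigma$ from Fact 1. Take $\gamma$ and $M$ from Lemma 1, with $M$ large enough that $M^{\delta/4}\ge32$.

A table has $M^k<MN$ buckets. By Theorem 1, it succeeds with probability $\Omega(N^{-\rho-\delta/2})$. Thus $l=O(N^{\rho+\delta/2})$ independent tables give success probability $0.9$.

By Fact 2, a bucket occupies $O(\log^{H+1}N)$ blocks. A seed has $O(d\log N+\log^2N)$ words, so it also fits in polylogarithmically many blocks, at a fixed location. An insertion processes at most one compartment per table, and a query processes $B$. Each compartment takes $O(d\log^{O(1)}N)$ operations. All logarithmic factors are absorbed by the remaining $N^{\delta/2}$. □

**Remark 1** *There is no conflict with the lower bound of [17], which concerns the collision probabilities of pairs. Many far points may be sent to the bucket of $q$. The admission rule bounds how many are kept while leaving room for $p$.*

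Finally, consider nearest neighbor search. Suppose that the distance from $q$ to its nearest neighbor is known to lie in $[r_0,r_{\max}]$, with $r_0>0$. As in [10], we build one index for each radius in a geometric progression covering this range. Using ratio $c/c'$ and approximation $c'$, for $c'$ slightly below $c$, gives a $c$-approximate nearest neighbor with probability $0.9$. The change of exponent is absorbed in $\delta$, and the costs grow by a factor $O(1+\log(r_{\max}/r_0))$. All addresses remain independent of the data.

## 4 Lower Bounds

We work in the cube $\{0,1\}^d$ with the Hamming distance, which is a subset of $l_1^d$. On the cube, $\|x-y\|_s^s$ equals the Hamming distance. The results therefore apply to $l_s$ with $c^s$ in place of $c$.

A *table scheme* of capacity $\kappa$ has $l$ tables, with seeds independent of the data. In each table, a point is stored at most once, a bucket holds at most $\kappa$ points, and a query reads one bucket determined by the query and the seed. The answer must be among the points read. The contents of the buckets may depend arbitrarily on the whole data set. Every local index is a table scheme. In this section $N=n/\kappa\ge2$.

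Let $T_\alpha f(x)$ be the mean of $f$ over an *$\alpha$-copy* of $x$, obtained by flipping each bit independently with probability $(1-\alpha)/2$. Norms and inner products of functions refer to the uniform measure. We use two standard facts [16]. The operator $T_\alpha$ multiplies Fourier coefficients of degree $i$ by $\alpha^i$. It is also hypercontractive: $\|T_\alpha f\|_b\le\|f\|_a$ whenever $1<a\le b$ and $\alpha^2\le(a-1)/(b-1)$.

### 4.1 Arbitrary Rules

The first bound adapts the standard argument for random data [7, 15, 18] to bounded buckets. It shows that the exponent of Theorem 2 cannot be improved by giving the buckets more information.

**Theorem 3** *Fix $c>1$ and $\delta>0$. For some $d=O(\log n)$ and some $r$, every table scheme for the $(r,c)$-Neighbor problem in $\{0,1\}^d$ has $l=\Omega(N^{1/(2c-1)-\delta})$.*

**Proof:** Take $c'>c$ close to $c$, and put $\alpha=1-1/c'$ and $r=d/(c+c')$. Insert $n$ independent uniform points. Let $q$ be an $\alpha$-copy of a uniformly chosen one of them, called $p$. Take $d$ to be a large enough constant times $\log n$. By Hoeffding's inequality, with probability at least $0.9$ the point $p$ is within $r$ of $q$ and all others are far. So the scheme must read $p$ with probability at least $0.8$.

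Fix one table and its seed. Let $Q_j$ be the set of queries that read bucket $j$, let $\mu_j$ be its uniform measure, and let $f_j=T_\alpha1_{Q_j}$. The probability of reading $p$ in this table is

$$\mathbb E\ \frac1n\sum_j\ \sum_{x\text{ in bucket }j}f_j(x).$$

Use the conjugate exponents $a=1+\alpha$ and $b=1+1/\alpha$. Hypercontractivity gives $\|f_j\|_b\le\mu_j^{1/a}$.

By the inequalities of Hölder and Jensen, bucket $j$ contributes at most

$$n^{-1}\kappa^{1/a}\big(n\|f_j\|_b^b\big)^{1/b}\le N^{-1/a}\mu_j^{1/a}.$$

At most $N$ buckets have $\mu_j\ge1/N$, and $\sum_j\mu_j=1$. These buckets therefore contribute at most $N^{1/b-1/a}$ in total.

Each point is stored at most once. So the remaining buckets contribute at most

$$\mathbb E_x\max_{j:\,\mu_j<1/N}f_j(x)\le\Big(\sum_{j:\,\mu_j<1/N}\mu_j^{b/a}\Big)^{1/b}\le N^{1/b-1/a}.$$

Since $1/a-1/b=1/(2c'-1)$, a union bound over the tables gives $l\ge0.4\,N^{1/(2c'-1)}$. □

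### 4.2 Blind Rules

Call a table scheme *blind* if each table works as follows. Given the seed, every inserted point independently receives a *label*, whose distribution depends only on that point. The label consists of a bucket (or none) and a real priority. A bucket keeps the $\kappa$ points of highest priority sent to it, with ties resolved in favor of earlier points.

This includes keeping the first arrivals, as in the implementation of [10], and keeping a reservoir sample, as in [20]. It also includes keeping the points closest to a predetermined center of the bucket.

**Theorem 4** *Fix $c>1$ and $\delta>0$. For some $d=O(\log n)$ and some $r$, every blind scheme for the $(r,c)$-Neighbor problem in $\{0,1\}^d$ has*

$$l=\Omega\big(N^{\min\{1/2,\ 1/(c-1)\}-\delta}\big).$$

**Proof:** Take $w$ slightly greater than $\max\{2,c-1\}$. Take $\alpha<1$ so close to $1$ that $1-\alpha^{w+1}>c(1-\alpha)$. Let $p$ be uniform. Insert $n-1$ independent $\alpha^w$-copies of $p$, and then $p$ itself. Let $q$ be an independent $\alpha$-copy of $p$.

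Choose $r/d$ strictly between $(1-\alpha)/2$ and $(1-\alpha^{w+1})/(2c)$. As in the previous proof, for suitable $d=O(\log n)$ the scheme must read $p$ with probability at least $0.8$.

Fix one table and its seed, define $Q_j$ as before, and put $\tau=16(\ln N)/N$. Call a label of a point $x$ *light* if an $\alpha^w$-copy of $x$ receives the same bucket, and at least the same priority, with probability at most $\tau$.

If the label of $p$ is not light, the number of points that outrank it is binomial with mean at least $(n-1)\tau\ge8\kappa\ln N$. By the Chernoff bound, $p$ is then kept with probability at most $1/N$.

Let $f_j(x)$ be the probability that $x$ receives a light label with bucket $j$. By Cauchy–Schwarz, the probability of reading $p$ in this table is at most

$$\frac1N+\sum_j\langle T_\alpha f_j,1_{Q_j}\rangle\le\frac1N+\Big(\sum_j\|T_\alpha f_j\|_2^2\Big)^{1/2}. \tag{6}$$

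Let $V_i$ be the sum of the squared Fourier coefficients of degree $i$ of all the $f_j$. Then $\sum_iV_i=\sum_j\|f_j\|_2^2\le1$. The sum

$$\sum_iV_i\alpha^{wi}=\sum_j\langle f_j,T_{\alpha^w}f_j\rangle$$

is the probability that a uniform point and its $\alpha^w$-copy both receive light labels with the same bucket. The two points are exchangeable, and one of them has at least the priority of the other. By the definition of a light label, this probability is at most $2\tau$.

Since $w\ge2$, Hölder's inequality gives

$$\sum_j\|T_\alpha f_j\|_2^2=\sum_iV_i\alpha^{2i}\le\Big(\sum_iV_i\alpha^{wi}\Big)^{2/w}\le(2\tau)^{2/w}.$$

Thus (6) is at most $1/N+(2\tau)^{1/w}$. A union bound over the tables completes the proof. □

For $c>3/2$, Theorems 2 and 4 give a polynomial separation between local and blind rules. For $c>2$, Theorem 4 shows that discarding points at full buckets is polynomially worse, in the worst case, than chaining them. This holds for every data-independent hash family.

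## 5 Previous Work

Locality-sensitive hashing is due to Indyk and Motwani [12]. Its external-memory analysis appears in [10]; see [11] for a more recent account of nearest neighbors on disk, and [4] for a general survey. The exponents $1/c$ for $l_1$ and $1/c^2$ for $l_2$ [2] are optimal for data-independent families in the collision-probability sense, provided the far collision probability is at least $2^{-o(d)}$ [17]. Dimension reduction also gives data-independent addresses, with very few probes but $n^{O(1/\epsilon^2)}$ space [14].

Worst-case improvements through data dependence began with [3]. The exponents $1/(2c-1)$ and $1/(2c^2-1)$ were reached in [6] and extended to time–space trade-offs in [5]. We borrow a central idea from those papers: a point in a cap can be passed to a smaller ball, and when no dense caps remain the data behave like random points. They find the caps by examining the data set, and they center subsequent hash functions at the smaller balls. Lemma 1 removes the need to recenter, and the randomized suffixes let each bucket find the caps in one pass.

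Closest in spirit is the work of Andoni, Razenshteyn and Shekel Nosatzki [8]. They keep random coordinate sampling and store, at every node of a trie, a few points near the mean of that node's data. This improves on $1/c$ for large $c$ without reaching $1/(2c-1)$, and the extra points are selected with access to all the data at the node. Andoni and Beaglehole [1] instead optimize the sampling distribution for the data set.

With a bucket regarded as one memory cell, our model is a randomized version of the non-adaptive, memoryless data structures of Brody and Larsen [9]. The Fourier convexity step in Theorem 4 follows [17].

## 6 Conclusions

We have shown that the optimal data-dependent hashing exponent is attainable by an insertion-only index with fixed hash functions, fixed-size buckets and no coordination between buckets. All adaptation to the data takes place in a small tree inside each bucket. No choice of bucket contents gives a better exponent in this model, and for $c>3/2$ in $l_1$, blind rules give a strictly worse one.

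Three questions remain open. Can a local index support deletions with the same exponent? Can the polylogarithmic bucket size be reduced to a constant number of blocks? And are the random suffixes necessary, or can a bucket learn enough from the points that hash to its full address?
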